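# A Short Proof of the Extensive Storage Capacity of the Hopfield Model with Biased Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, storage capacity, biased patterns, energy barriers

**AMS Subject Classification:** 82C32, 82B44, 60K35

**Abstract**

Löwe showed that the Hopfield model with $N$ neurons and centered Hebbian couplings stores $\alpha N$ biased i.i.d. patterns behind energy barriers of order $N$, provided that $\alpha$ is small enough in terms of the bias. We give a short proof of this theorem, with explicit constants, from the inequalities of Hoeffding and Cauchy–Schwarz. We also treat the exact storage of $\frac{N}{\gamma\log N}$ patterns. Here the condition on $\gamma$ stated in Löwe's preprint for the stability of one pattern is insufficient for every non-zero bias, and we determine the correct threshold.

## 1 Introduction

The Hopfield model [Ho82] stores $M$ binary patterns in the energy landscape of $N$ interacting neurons. How large $M$ may be depends on what is asked of the memory. One may demand that each pattern be a fixed point of the retrieval dynamics. For independent unbiased patterns this allows $M$ of order $N/\log N$, as shown by McEliece et al. [MPRV87] (see [B99] for upper bounds). Or one may only demand that each pattern be enclosed by an energy barrier of height proportional to $N$. Newman [N88] proved that $M=\alpha N$ is then possible for $\alpha\le 0.056$; see also Komlós and Paturi [KP88]. His constant was improved by Loukianova [L94] and Talagrand [T98]. Later work on the constant, for this and related notions of a barrier, includes [FST01] and [S24].

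For biased patterns, Amit, Gutfreund and Sompolinsky [AGS87] proposed to subtract the mean from each pattern before forming the couplings. Löwe [Lö] extended Newman's theorem to this model. That result, Theorem 3.4 of [Lö], is our main subject.

The proof in [Lö] follows Newman's method, which is the most direct earlier route known to us. The energy cost of flipping a set $I$ of spins is written as a signal plus a noise. The noise is bilinear in the pattern entries inside and outside $I$, and its Laplace transform is estimated. In [Lö] this takes a comparison inequality for the asymmetric entries, two successive replacements by Gaussian variables, and a Gaussian integral that is finite only for a restricted range of the Laplace parameter. One then optimizes the parameter and checks that the optimizer is admissible. A different route for unbiased patterns is due to Bovier and Gayrard [BG95]. It also covers positive temperature, and it relies on norms of random matrices, chaining and concentration of measure.

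Our observation is that the bilinear form need not be analyzed. The noise is the scalar product of two vectors, one belonging to $I$ and one to $I^c$, and it is enough to bound their lengths. A single union bound does this for all sets at once, at the cost $\log\binom{N}{|I|}$ for the set $I$. This cost is small for small sets and *equally small for their complements*. The Cauchy–Schwarz inequality then finishes the proof. No Gaussian variables appear, no parameter is optimized, and the independence of the two vectors is not used. The price is a constant which, for unbiased patterns, is far below Newman's.

We keep three things from [N88] and [Lö]: the formula for the energy difference, the deterministic bound on the signal, and the final comparison of $\sqrt\delta$ with $\delta\log(1/\delta)$. Our only lemma is a standard tail bound of chi-square type (compare [BG95, Lemma 2.1]). Combining such a bound with a count of supports is familiar from proofs of the restricted isometry property [BDDW08].

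Theorems 3.1 and 3.2 of [Lö] concern exact storage. We show that they are false as stated when the patterns are biased, and we prove them with corrected constants. The corrected dependence on the bias is the one suggested by a signal-to-noise analysis as in [AGS87]. These results are not needed for the main theorem.

Section 2 describes the model, Section 3 states the results, and Section 4 gives the proofs.

## 2 The Hopfield Model

Fix $0<p<1$. Let $(\xi_i^\mu)_{i,\mu\in\mathbb N}$ be independent random variables with

$$P(\xi_i^\mu=1)=p,\qquad P(\xi_i^\mu=-1)=1-p. \tag{1}$$

A network with $N$ neurons stores the patterns $\xi^\mu=(\xi_i^\mu)_{i\le N}$ for $\mu\le M=M(N)$. Put

$$\bar\xi_i^\mu=\xi_i^\mu-(2p-1),\qquad q=\min\{p,1-p\},\qquad v=4p(1-p).$$

Then $\bar\xi_i^\mu$ has mean zero and variance $v$, and $|\bar\xi_i^\mu|\le2$. The product $\xi_i^\mu\bar\xi_i^\mu$ equals $2(1-p)$ if $\xi_i^\mu=1$ and $2p$ otherwise. Hence it has mean $v$, and

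$$\xi_i^\mu\bar\xi_i^\mu\ge 2q, \tag{2}$$

where equality holds with probability at least $1/2$.

The couplings are $J_{ij}=\sum_{\mu=1}^M\bar\xi_i^\mu\bar\xi_j^\mu$, and the energy of $\sigma\in\{-1,1\}^N$ is

$$H_N(\sigma)=-\frac1{2N}\sum_{i,j=1}^N J_{ij}\sigma_i\sigma_j=-\frac1{2N}\sum_{\mu=1}^M\Big(\sum_{i=1}^N\sigma_i\bar\xi_i^\mu\Big)^2. \tag{3}$$

We write $S_\delta(\xi^\nu)$ for the set of configurations that differ from $\xi^\nu$ at exactly $\lfloor\delta N\rfloor$ sites. Storage in Newman's sense means that $H_N\ge H_N(\xi^\nu)+\varepsilon N$ on this sphere.

Exact storage is defined through the local fields and the map $T$ given by

$$h_i(\sigma)=\sum_{j=1}^NJ_{ij}\sigma_j,\qquad (T\sigma)_i=\operatorname{sgn}h_i(\sigma),$$

with $\operatorname{sgn}0=1$. A pattern is called stable if $T\xi^\nu=\xi^\nu$.

## 3 Results

We begin with the main theorem. Its first assertion is Theorem 3.4 of [Lö]. The second is a bound for finite $N$ that holds at all distances simultaneously.

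**Theorem 3.1** *Let the patterns satisfy (1) with $0<p<1$. There are $\alpha_c>0$, $\varepsilon>0$ and $0<\delta<1/2$, depending only on $p$, such that $M(N)\le\alpha_cN$ implies*

$$P\Big(\liminf_{N\to\infty}\bigcap_{\nu=1}^{M(N)}\ \bigcap_{\sigma\in S_\delta(\xi^\nu)}\{H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N\}\Big)=1.$$

*More precisely, let $\alpha>0$ and $M\le\alpha N$. Outside an event of probability at most $\alpha N^2(3/e^2)^{\alpha N}$, for every $\nu\le M$ and every $\sigma$ at Hamming distance $xN$ from $\xi^\nu$, $0<x<1$,*

$$\frac{H_N(\sigma)-H_N(\xi^\nu)}{N}\ \ge\ g_\alpha(x):=8\sqrt{x(1-x)}\,\Big(q^2\sqrt{x(1-x)}-x\log\frac ex-2\alpha\Big). \tag{4}$$

We turn to exact storage. The next theorem replaces Theorem 3.1 of [Lö] (the case $r=0$) and Theorem 3.2 of [Lö].

**Theorem 3.2** *Let the patterns satisfy (1) with $0<p<1$. Let $0\le r<1/2$ and $M=\lfloor(1-2r)^2\frac N{\gamma\log N}\rfloor$. For each $N$ and $\nu$, let $\tilde\xi^\nu$ be obtained from $\xi^\nu$ by flipping a set of at most $rN$ sites, chosen independently of the patterns.*

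1. *If $\gamma>\frac3{2q^2}$, then almost surely, for all large $N$, $T\tilde\xi^\nu=\xi^\nu$ for every $\nu\le M$.*
2. *If $\gamma>\frac1{q^2}$, then $P(T\tilde\xi^\nu=\xi^\nu\text{ for every }\nu\le M)\to1$.*
3. *If $\gamma>\frac1{2q^2}$, then $P(T\tilde\xi^\nu=\xi^\nu)\to1$ for each fixed $\nu$.*

For $r=0$ the constant in part 3 is optimal, as the following theorem shows. We make no such claim for parts 1 and 2.

**Theorem 3.3** *Let the patterns satisfy (1) with $0<p<1$, and let $M=\lfloor\frac N{\gamma\log N}\rfloor$ with $0<\gamma<\frac1{2q^2}$. Then $P(T\xi^1=\xi^1)\to0$.*

**Remark 3.4** In [Lö] the three thresholds are $3$, $2$ and $1$ times $\frac1{8p^2(1-p)^2}$, whereas ours are the same multiples of $\frac1{2q^2}$. The two quantities agree at $p=1/2$. For every other $p$ the former is strictly smaller, so Theorem 3.3 contradicts part 3 of Theorems 3.1 and 3.2 of [Lö]. For $p=0.9$, $r=0$ and $\gamma=48$ it contradicts all three parts.

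The discrepancy arises in the step following (6) in [Lö]. There an expectation is factorized over the sites $j$, although all the signal terms share the factor $\xi_1^\nu\bar\xi_1^\nu$. In effect this factor is replaced by its mean $v$, while stability is decided by its smallest value $2q$.

## 4 Proofs

We use Hoeffding's inequality [H63] in the following form. If $X_1,\dots,X_n$ are independent, each takes values in an interval of length $2$, and $a_1,\dots,a_n$ are real numbers, not all zero, then for $u\ge0$

$$P\Big(\Big|\sum_i a_i(X_i-EX_i)\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ia_i^2}\Big). \tag{5}$$

For $I\subseteq\{1,\dots,N\}$ define the partial overlaps and the noise vector

$$m^{\nu\mu}(I)=\sum_{i\in I}\xi_i^\nu\bar\xi_i^\mu,\qquad R^\nu(I)=\big(m^{\nu\mu}(I)\big)_{\mu\le M,\ \mu\ne\nu}.$$

Norms and scalar products are Euclidean.

**Lemma 4.1** *For every $\nu\le M$, every nonempty $I$ and every $t\ge0$,*

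$$P\big(\|R^\nu(I)\|^2>4|I|t\big)\le3^Me^{-t}.$$

**Proof:** Condition on $\xi^\nu$. The variables $Y_\mu=\exp\big(m^{\nu\mu}(I)^2/(4|I|)\big)$, $\mu\ne\nu$, are then independent. By (5), $P(Y_\mu>y)\le2y^{-2}$ for $y\ge1$, so $EY_\mu\le1+\int_1^\infty2y^{-2}\,dy=3$. Now apply Markov's inequality to $\prod_{\mu\ne\nu}Y_\mu$. □

**Proof of Theorem 3.1:** Put $t_k=\log\binom Nk+2\alpha N$, and note that $t_k=t_{N-k}$. By Lemma 4.1, the statement

$$\|R^\nu(I)\|^2\le4|I|\,t_{|I|}\qquad\text{for all }\nu\le M\text{ and all nonempty }I \tag{6}$$

fails with probability at most

$$M\sum_{k=1}^N\binom Nk3^Me^{-t_k}=MN\,3^Me^{-2\alpha N}\le\alpha N^2(3/e^2)^{\alpha N}.$$

Assume (6), and let $\sigma$ differ from $\xi^\nu$ exactly on a set $I$ of size $k=xN$, $0<k<N$. The inner sum on the right of (3) equals $m^{\nu\mu}(I^c)+m^{\nu\mu}(I)$ at $\xi^\nu$ and $m^{\nu\mu}(I^c)-m^{\nu\mu}(I)$ at $\sigma$. Therefore

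$$\begin{aligned}\frac N2\big(H_N(\sigma)-H_N(\xi^\nu)\big)&=m^{\nu\nu}(I)\,m^{\nu\nu}(I^c)+\big\langle R^\nu(I),R^\nu(I^c)\big\rangle\\&\ge4q^2k(N-k)-4t_k\sqrt{k(N-k)}.\end{aligned}$$

Here we used (2) for the first term, and the Cauchy–Schwarz inequality with (6) for the second. Since $\binom Nk\le(eN/k)^k$, we have $t_k\le N(x\log\frac ex+2\alpha)$, and (4) follows.

As $\sqrt x\log\frac ex\to0$ for $x\downarrow0$, we can fix $\delta\in(0,1/2)$ with $\delta\log\frac e\delta<q^2\sqrt{\delta(1-\delta)}$. Choose $\alpha_c>0$ so small that $\varepsilon:=\frac12g_{\alpha_c}(\delta)>0$. By continuity, $g_{\alpha_c}(\lfloor\delta N\rfloor/N)\ge\varepsilon$ for all large $N$. The exceptional probabilities are summable because $3<e^2$, and the Borel–Cantelli lemma completes the proof. □

**Remark 4.2** One may take $\delta=(q/4)^8$ and $\alpha_c=q^6/1024$. Indeed, these values give

$$\delta\log\tfrac e\delta\le4\delta^{3/4}=\tfrac14q^2\sqrt\delta,\qquad 2\alpha_c=\tfrac12q^2\sqrt\delta,\qquad \sqrt{1-\delta}>\tfrac34.$$

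Also, the proof did not use that the entries are identically distributed. Theorem 3.1 thus holds, with the same constants, for independent entries with arbitrary probabilities $P(\xi_i^\mu=1)\in[q,1-q]$, if each entry is centered by its own mean.

The rest of the paper concerns exact storage only.

**Proof of Theorem 3.2:** By conditioning we may assume that the flipped sets are not random. Fix $\nu$ and $i$, and write $\sigma=\tilde\xi^\nu$. Then

$$\xi_i^\nu h_i(\sigma)=\xi_i^\nu\bar\xi_i^\nu A+D_i+\sqrt N\sum_{\mu\ne\nu}Z_\mu, \tag{7}$$

where

$$A=\sum_{j=1}^N\sigma_j\bar\xi_j^\nu,\qquad D_i=\xi_i^\nu\sigma_i\sum_{\mu\ne\nu}(\bar\xi_i^\mu)^2,\qquad Z_\mu=\frac{\xi_i^\nu\bar\xi_i^\mu}{\sqrt N}\sum_{j\ne i}\sigma_j\bar\xi_j^\mu.$$

We have $|D_i|\le4M$ and $EA\ge v(1-2r)N$. By (5), $|A-EA|\le N^{2/3}$ outside an event of probability at most $2\exp(-N^{1/3}/2)$. Outside this event, and for large $N$, (2) shows that the first two terms on the right of (7) add up to at least $s_NN$, where

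$$s_N=2qv(1-2r)-2qN^{-1/3}-4M/N\ \longrightarrow\ 2qv(1-2r).$$

Now condition on $\xi^\nu$. The $Z_\mu$ are independent and centered, with $EZ_\mu^2\le v^2$. By (5), $P(|Z_\mu|>u)\le2e^{-u^2/8}$, so $E\big(|Z_\mu|^3e^{|Z_\mu|}\big)\le C$ for an absolute constant $C$. The inequality $e^z\le1+z+z^2/2+|z|^3e^{|z|}$ gives

$$Ee^{-tZ_\mu}\le\exp\big(v^2t^2/2+Ct^3\big)\qquad(0\le t\le1).$$

Take $t=s_N\sqrt N/(v^2M)$, for which $t\to0$ and $Mt^3\to0$. Markov's inequality yields

$$P\Big(\sum_{\mu\ne\nu}Z_\mu\le-s_N\sqrt N\Big)\le\exp\Big(-\frac{s_N^2N}{2v^2M}+CMt^3\Big)=N^{-2q^2\gamma+o(1)}.$$

Hence $P\big((T\tilde\xi^\nu)_i\ne\xi_i^\nu\big)\le N^{-2q^2\gamma+o(1)}$, uniformly in $i$ and $\nu$. Summing over $i$ proves part 3, and summing over $i$ and $\nu$ proves part 2. If $2q^2\gamma>3$, the resulting bound $N^{2-2q^2\gamma+o(1)}$ is summable, and part 1 follows from the Borel–Cantelli lemma. □

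For the last proof we need Kolmogorov's lower exponential bound [LT91, Lemma 8.1]. It states that for each $\eta>0$ there are $K,c>0$ with the following property. Let $W$ be a finite sum of independent centered variables, each bounded in absolute value by $a$, and let $b^2=EW^2>0$. Then

$$P(W>u)\ge\exp\Big(-(1+\eta)\frac{u^2}{2b^2}\Big)\qquad\text{whenever }u\ge Kb\text{ and }ua\le cb^2. \tag{8}$$

**Proof of Theorem 3.3:** We look for an unstable site among the first $M$ sites. Since $2q^2\gamma<1$, we can choose $\eta>0$ with

$$\kappa:=(1+\eta)\,\gamma\,\frac{(2qv+2\eta)^2}{2v^2}<1.$$

Put $u=(2qv+2\eta)N$ and

$$G=\{i\le M:\xi_i^1\bar\xi_i^1=2q\},\qquad I_i=\{1,\dots,M\}\setminus\{i\},\qquad L=\{M+1,\dots,N\}.$$

For $i\le M$ define

$$V_i=\xi_i^1\sum_{\mu=2}^M\bar\xi_i^\mu\,m^{1\mu}(I_i),\qquad W_i=\xi_i^1\sum_{\mu=2}^M\bar\xi_i^\mu\,m^{1\mu}(L).$$

For $i\in G$, formula (7) with $\nu=1$ and $\sigma=\xi^1$ becomes

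$$\xi_i^1h_i(\xi^1)=2qA+D_i+V_i+W_i.$$

By Lemma 4.1 with $t=2M$, we have $\|R^1(I_i)\|^2\le8M^2$ outside an event of probability at most $(3/e^2)^M$. Conditioning on $\xi^1$ and $R^1(I_i)$ and applying (5), we get

$$P(|V_i|>\eta N)\le(3/e^2)^M+2\exp\Big(-\frac{\eta^2N^2}{16M^2}\Big)=o(1/N).$$

Moreover $|D_i|\le4M=o(N)$, and $A/N\to v$ in probability. So, with probability tending to one,

$$\xi_i^1h_i(\xi^1)\le u+W_i\qquad\text{for all }i\in G. \tag{9}$$

It remains to find $i\in G$ with $W_i<-u$. Let $\mathcal F$ be the $\sigma$-field generated by $\xi^1$ and all $\xi_j^\mu$ with $j\in L$. Let $\Omega_N\in\mathcal F$ be the event on which

$$|G|\ge\frac M3,\qquad\max_{2\le\mu\le M}|m^{1\mu}(L)|\le N^{2/3},\qquad\Big|\|R^1(L)\|^2-v(M-1)(N-M)\Big|\le NM^{2/3}.$$

Then $P(\Omega_N)\to1$. For the first condition this follows from the law of large numbers, and for the second from (5). For the third it follows from Chebyshev's inequality: given $\xi^1$, the variables $m^{1\mu}(L)^2$, $2\le\mu\le M$, are independent, with mean $v(N-M)$ and, by (5), variance $O(N^2)$.

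Given $\mathcal F$, the variables $W_i$, $i\in G$, are independent. On $\Omega_N$ each of them is a sum of independent centered terms bounded by $a=2N^{2/3}$, with total variance

$$b^2=v\|R^1(L)\|^2=(1+o(1))\,v^2MN.$$

Thus $u/b\to\infty$ and $ua/b^2\to0$, uniformly on $\Omega_N$. Applying (8) to $-W_i$ gives $P(W_i<-u\mid\mathcal F)\ge N^{-\kappa+o(1)}$ there. Consequently, on $\Omega_N$,

$$P(W_i\ge-u\text{ for all }i\in G\mid\mathcal F)\le\exp\Big(-\frac M3N^{-\kappa+o(1)}\Big)\longrightarrow0.$$

Together with (9), this shows that with probability tending to one some site $i$ has $\xi_i^1h_i(\xi^1)<0$. In that case $T\xi^1\ne\xi^1$. □
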